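# Calibrated Descent with Sparsification: Near-linear time sparse recovery with isometry constant up to 0.735

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that recovers any $s$-sparse vector $x^*$ from $y=\Phi x^*$ whenever the isometry constant of $\Phi$ satisfies $\delta_{2s}\le 0.735$. The algorithm, `CalDeS` (Calibrated Descent with Sparsification), uses $O(\log^3 n)$ products with $\Phi$ and $\Phi^\top$ per bit of accuracy, and it is stable under noise. The near-linear time theorem of Garg and Khandekar requires $\delta_{2s}<1/3$. The best published condition that we know for any polynomial-time algorithm is $\delta_{2s}<1/\sqrt2\approx0.707$, which is sharp for $\ell_1$-minimization. Thus `CalDeS` succeeds in near-linear time on instances where $\ell_1$-minimization provably fails.

## 1. Introduction

Compressed sensing and sparse regression both ask for a sparse solution of an underdetermined linear system. We are given $\Phi\in\mathbb R^{m\times n}$ and

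$$y=\Phi x^*,\tag{1}$$

where $x^*$ has at most $s$ non-zero entries, and we must find $x^*$. For general matrices the problem is NP-hard (Natarajan, 1995).

**RIP and its consequences.** The isometry constant $\delta_k$ is the least $\delta$ such that every $k$-sparse $z$ satisfies

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2 .$$

If $\delta_{2s}<1$, then (1) determines $x^*$. Known efficient methods need more. Candès (2008) showed that $\ell_1$-minimization succeeds when $\delta_{2s}<\sqrt2-1$, and Cai and Zhang (2014) reached $\delta_{2s}<1/\sqrt2$. That method can go no further: Davies and Gribonval (2009) constructed matrices with $\delta_{2s}$ arbitrarily close to $1/\sqrt2$ on which it fails.

**Approaches to fast recovery.** Garg and Khandekar (2009) proved that their thresholded gradient method `GraDeS` converges linearly when $\delta_{2s}<1/3$. Later guarantees for hard thresholding include those of Foucart (2011) and Zhao and Luo (2020). Restarted first-order methods solve the $\ell_1$ program at a linear rate (Roulet et al., 2015; Colbrook, 2021), but they inherit its threshold. Kelner et al. (2022) obtain near-linear time in a semi-random model. In the other direction, Lin et al. (2026) give conditional hardness results for sparse least squares with large restricted condition number.

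*Table 1.* Recovery conditions. $K\ge m+n$ is the time for one product with $\Phi$ and one with $\Phi^\top$.

| Algorithm | Time | Condition |
|---|---|---|
| `GraDeS` (Garg & Khandekar, 2009) | $O(K)$ per bit | $\delta_{2s}<1/3$ |
| IHT (Foucart, 2011) | $O(K)$ per bit | $\delta_{3s}<1/\sqrt3$ |
| IHT (Zhao & Luo, 2020) | $O(K)$ per bit | $\delta_{3s}<(\sqrt5-1)/2$ |
| $\ell_1$-minimization (Cai & Zhang, 2014) | a linear program | $\delta_{2s}<1/\sqrt2$ |
| `CalDeS` (this paper) | $O(K\log^3n)$ per bit | $\delta_{2s}\le0.735$ |

**Our results and techniques.** We prove recovery in near-linear time under $\delta_{2s}\le0.735$, for every $s$, with no further assumption on the matrix or the signal.

The algorithm keeps an estimate of $x^*$ and an estimate of the indicator of its support. It computes a constant number of test vectors. If one of them correlates with the error of either estimate, a randomly guessed step makes progress. If none does, we show that the estimate is already accurate. For this we construct three random sparse vectors that would otherwise violate RIP. Independent sampling of their coordinates does not give our bound. We correlate the sampling by means of a semidefinite program, whose primal and dual solutions are among the test vectors.

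Several ingredients are borrowed.

- Applying RIP to random sparse vectors with prescribed means goes back to Maurey's empirical method and underlies the proof of Cai and Zhang, which is the closest earlier argument.
- The test-and-update scheme is the energy argument of weak regularity (Frieze & Kannan, 1999) and multicalibration (Hébert-Johnson et al., 2018).
- Splitting a rounded Gaussian into a linear part and a remainder is Rietz's method (see Alon & Naor, 2006).
- The alternative between a few informative directions and low global correlation follows Barak et al. (2011).
- The subroutines are those of Frank and Wolfe (1956) and Arora and Kale (2007).

## 2. Algorithm `CalDeS` and its properties

We write $\|\cdot\|$ for the Euclidean or operator norm, $z_T$ for $z$ with its entries outside $T$ set to zero, and $1_T$ for the indicator of $T$. The map $H_s$ keeps $s$ entries of largest magnitude. Let $S=\mathrm{supp}(x^*)$ and $\Psi(x)=\|y-\Phi x\|^2$. We count real arithmetic operations, allow Gaussian samples, and assume $n\ge2$.

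**Noiseless recovery.**

**Theorem 2.1** *Let $x^*$ be $s$-sparse, let $y=\Phi x^*$, and suppose $\delta_{2s}\le0.735$. Let $0<\epsilon<\|y\|^2$ and $0<\zeta<1$. With probability at least $1-\zeta$, Algorithm 1 finds an $s$-sparse $x$ with $\Psi(x)\le\epsilon$ within*

$$O\!\left(1+\log\frac{\|y\|^2}{\epsilon}+\log\frac1\zeta\right)$$

*rounds. Each round takes time $O(K\log^3n)$. All implied constants are absolute.*

Taking $\epsilon=4^{-j}\|y\|^2/7$ gives the following.

**Corollary 2.2** *Under the same assumptions, for $j\ge1$, we obtain $\|x-x^*\|\le2^{-j}\|x^*\|$ with probability at least $1-\zeta$ after $O(j+\log(1/\zeta))$ rounds.*

**Recovery with noise.**

**Theorem 2.3** *Let $x^*$ be $s$-sparse, let $y=\Phi x^*+e$ with $e\neq0$, and suppose $\delta_{2s}\le0.735$. With probability at least $1-\zeta$, after $O(\log(2+\|y\|/\|e\|)+\log(1/\zeta))$ rounds Algorithm 1 holds an $s$-sparse $x$ with $\|x-x^*\|\le C_0\|e\|$. Here $C_0$ is an absolute constant.*

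**Normalization.** Divide $\Phi$, $y$ and $e$ by $\sqrt{0.26495}$, and put $\kappa=6.55$. On $2s$-sparse vectors, $\|\Phi z\|^2/\|z\|^2$ now lies in $[1.0001,6.549]$. If $\|z\|_0\le(2+\theta_0)s$ with $\theta_0\le1$, then $z-H_{2s}(z)$ is $s$-sparse and has norm at most $\sqrt{\theta_0}\|z\|$. So, for a small absolute $\theta_0>0$,

$$\|z\|^2\le\|\Phi z\|^2\le\kappa\|z\|^2\qquad\text{whenever }\|z\|_0\le(2+\theta_0)s.\tag2$$

Splitting an arbitrary $z$ into blocks of size $s$, in decreasing order of magnitude, gives

$$\|\Phi z\|\le\sqrt\kappa\,\big(\|z\|+\|z\|_1/\sqrt s\big).\tag3$$

The algorithm uses three small absolute constants. We choose $\theta$ first, with $1/\theta$ an integer. We then choose $\eta$ small in terms of $\theta$, and finally $\gamma$ small in terms of both. In the proofs, $O_\theta(\cdot)$ hides a factor that depends only on $\theta$.

---

**Algorithm 1** `CalDeS`. Start with $\hat x=0$. One round is as follows.

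1. Let $R=2\|y-\Phi\hat x\|$, and stop if $R=0$. For the duration of the round, multiply $y$ and $\hat x$ by $\sqrt s/R$. Set $(x,p)\leftarrow(\hat x,0)$.
2. Repeat $\lceil2/\gamma^2\rceil+1$ times:
   - Let $W=\{i:|x_i|\ge\theta\}$. Leave the loop if $|W|>3s/\theta^2$. Record $H_s(x_W)$.
   - Compute the test vectors below. Pick a non-zero one, $\varphi$, uniformly at random. If there is none, skip the update.
   - Add $\pm\gamma\sqrt s\,\varphi/\|\varphi\|$ to either $x$ or $p$, choosing uniformly among the four options. Clip $p$ to $[0,1]^n$.
3. Replace $\hat x$ by a vector of least $\Psi$ among $\hat x$ and the recorded vectors.

---

**The test vectors.** Compute $d_i\in[1,\kappa]$ within $\eta$ of the squared norm of column $i$ of $\Phi$. Split the coordinates into

$$A=\{i\in W:\ |x_i|\le1/\theta,\ \theta^6\le p_i<1/2\},\qquad F=W\setminus A,\qquad L=[n]\setminus W.$$

*(T1) Cells.* Partition $\{i\in W:|x_i|\le1/\theta\}$ by placing $(x_i,p_i,d_i)$ in a grid of mesh $\eta$. Refine this partition by the sign of $x_i$ and by the conditions $p_i<\theta^6$ and $p_i<1/2$. On $A$, refine it also by the row of Table 2 that contains $r_i=p_i/(1-p_i)$. The indicator of each cell is a test. If $s<1/\eta$, so is each coordinate vector indexed by $W$.

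*(T2) Gradients.* For each $\ell\in\{0,\theta s,2\theta s,\dots,2s\}$, let

$$\mathcal P_\ell=\{w:\ \mathrm{supp}(w)\subseteq L,\ \|w\|_\infty\le\theta,\ \|w\|_1\le\ell\}.$$

Find $w\in\mathcal P_\ell$ with $\Psi(x_W+w)\le\Psi(x_W)$ such that $q=\Phi^\top(y-\Phi(x_W+w))$ satisfies

$$\max_{w'\in\mathcal P_\ell}\langle q,w'-w\rangle\le\eta^2s.\tag4$$

Let $\vartheta$ be the $(\ell/\theta+1)$-th largest magnitude of $q$ on $L$, or $0$ if $L$ has too few elements. The test $\varphi$ equals $q_i$ on $W$ and $\mathrm{sign}(q_i)(|q_i|-\vartheta)_+$ on $L$.

*(T3) Semidefinite tests.* These are omitted if $N=|A|$ is zero. For a standard normal $g$, put

$$f(g)=\max\{-1,\min\{1,2g\}\},\qquad f_1=\mathbb E[gf(g)]=2\Pr(|g|<\tfrac12)=0.76584\ldots$$

For $i\in A$, let $\chi_i=f_1\tau_ix_i/(1+r_i/2)$, where $\tau_i$ is read from Table 2. Define

$$M=\mathrm{diag}(d_i)_{i\in A}-\Phi_A^\top\Phi_A,\qquad B=\mathrm{diag}(\chi)\,M\,\mathrm{diag}(\chi).$$

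By (3), $\|B\|=O_\theta(1)$. Let $J=\lceil\eta^{-2}\rceil$. For $l=1,\dots,J$, put $C_l=B-\frac1N\sum_{j<l}X_j$, and find a vector $\lambda^l$ and a matrix $X_l=Y_lY_l^\top$ such that

$$C_l\preceq\mathrm{diag}(\lambda^l),\qquad (X_l)_{ii}\le1,\qquad\langle C_l,X_l\rangle\ge\max\Big\{0,\ \sum_i\lambda^l_i-\eta N\Big\}.\tag5$$

Both $\|\lambda^l\|_\infty$ and the number of columns of $Y_l$ are bounded in terms of $\theta$ and $\eta$. Let $\bar X=\frac1J\sum_lX_l$. The tests, for every $l$ and every column index $j$, are

$$\left(\frac{(Y_l)_{ij}}{\sqrt{p_i(1-p_i)}}\right)_{i\in A},\qquad\left(\frac{\lambda^l_i(1-2p_i)}{p_i(1-p_i)}\right)_{i\in A},\qquad\left(\frac{(B\bar X)_{ii}}{1-p_i}\right)_{i\in A}.$$

The total number of tests is bounded by a constant. Section 3 shows how to compute them in time $O(K\log^3n)$ with constant success probability.

### 2.1. Proof of Theorem 2.1

We allow $y=\Phi x^*+e$ throughout, and we rescale $x^*$ and $e$ together with $y$. The potential of a state is

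$$\Xi(x,p)=\|x^*-x\|^2+\|1_S-p\|^2 .$$

If $\Xi\le2s$, then $|W|\le s+2s/\theta^2\le3s/\theta^2$. Call a state *calibrated* if every test $\varphi$ satisfies

$$|\langle\varphi,x^*-x\rangle|\le\gamma\sqrt s\,\|\varphi\|\quad\text{and}\quad|\langle\varphi,1_S-p\rangle|\le\gamma\sqrt s\,\|\varphi\|.\tag6$$

**Lemma 2.4** *Suppose that $\|e\|\le\eta\sqrt s$, that $\Xi(x,p)\le2s$, and that the tests were computed successfully. If the state is calibrated, then $\|x_W-x^*\|\le\sqrt s/40$.*

We first deduce the theorem from this lemma.

**Lemma 2.5** *If $\|e\|\le2\eta\|y-\Phi\hat x\|$, then a round halves $\|y-\Phi\hat x\|$ with probability at least an absolute positive constant.*

*Proof.* After rescaling, $\|y-\Phi\hat x\|=\sqrt s/2$ and $\|e\|\le\eta\sqrt s$. By (2), $\|\hat x-x^*\|\le\sqrt s$, so initially $\Xi\le2s$.

Suppose $\Xi\le2s$ and $\|x_W-x^*\|>\sqrt s/40$. With constant probability the tests are computed successfully. By Lemma 2.4, one of them then violates (6). With constant probability the algorithm picks that test and the appropriate option, and $\Xi$ drops by more than $2\gamma^2s-\gamma^2s=\gamma^2s$. Clipping cannot increase $\Xi$.

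At most $2/\gamma^2$ such steps can occur in succession. So with constant probability the round reaches a state with $\|x_W-x^*\|\le\sqrt s/40$. There $\|H_s(x_W)-x^*\|\le\sqrt s/20$, and the residual norm of the recorded vector is at most $(\sqrt\kappa/20+\eta)\sqrt s\le\sqrt s/4$. ∎

The residual never increases between rounds. When $e=0$, Lemma 2.5 applies to every round, conditionally on the past. A Chernoff bound gives Theorem 2.1.

It remains to prove Lemma 2.4. We begin with a construction on one coordinate.

**Sampling one coordinate.** Fix $\sigma=0.4$, $c=\sqrt{0.84}$ and $\omega_0=0.115$, so that $c^2+\sigma^2=1$. Given $r\in(0,1)$, take $\alpha,b,\tau,k$ from Table 2 and put

$$\beta=1-\alpha,\qquad\rho=\frac{f_1}{1+r/2},\qquad\omega=\rho\tau\sqrt r,$$

$$v_1=cb+\sigma\omega,\quad v_0=c\beta-\sigma\omega,\quad t_1=\sigma b-c\omega+\omega_0,\quad t_0=\sigma\beta+c\omega-\omega_0,$$

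$$\nu_0=\frac{c(b+\beta)}k,\qquad\nu=\nu_0+\frac{0.0032\,\tau}k,\qquad\nu_1=\frac{\sigma(b+\beta)}k,\qquad P=\frac{t_1}{\nu_1}.$$

Let $g$ be standard normal. We define numbers $h,a,\xi$ and random variables $u,t,V$ in two cases, called *on* and *off*. Probabilities are conditional on $g$. A variable that does not take the stated value is zero.

| | on | off |
|---|---|---|
| $h$ | any real number | $-r$ |
| $a$ | $b$ | $\beta r$ |
| $\xi$ | $\omega$ | $-\omega r$ |
| $u$ | $h+b+\frac12\rho\tau rg$ | $-\alpha$ with probability $r(1-\tau f(g)/\alpha)$ |
| $t$ | $(t_1+\omega_0(h-1))/P$ with probability $P$ | $\nu_1$ with probability $rt_0/\nu_1$ |
| $V$ | $v_1+\frac12\rho\tau rg$ | $r\big(v_0+\tau(\rho g-f(g))\big)$ |

In both cases let $v=\mathrm{sign}(V)\max\{|V|,\nu\}$ with probability $\min\{1,|V|/\nu\}$, so that $\mathbb E[v\mid g]=V$. Directly from the definitions,

$$\mathbb Eu=h+a,\qquad\mathbb Ev=ca+\sigma\xi,\qquad\mathbb Et=\sigma a-c\xi+\omega_0h.\tag7$$

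For $d\in[1,\kappa]$, define the score

$$T=\mathbb Eu^2-\kappa(\mathbb Ev^2+\mathbb Et^2)+d\,(\xi^2-\mathrm{Var}\,u+\mathrm{Var}\,v+\mathrm{Var}\,t).$$

For any quantity $Z$, write $[Z]=\mathbb EZ_{\rm on}+r^{-1}\mathbb EZ_{\rm off}$, with the on case evaluated at $h=1$.

**Lemma 2.6** *All the probabilities above lie in $[0,1]$. Moreover:*

*(a) For each of $u,v,t$, the selection probability $\pi$ satisfies $[\pi]\le2$. (For $u$ in the on case, $\pi=1$.)*

*(b) $T_{\rm on}$ is a quadratic polynomial in $h$ with leading coefficient at least $0.008$.*

*(c) $[T]\ge0.0008$.*

*Table 2.* Parameters and numerical bounds. The columns $\omega,P,E$ refer to the right endpoint of the range, and $F_1,F_2$ are given at both endpoints. The quantities $E,F_1,F_2$ are defined in the proof. The values of $P,\nu_0,F_1,F_2$ are lower bounds, and those of $E$ are upper bounds.

| $r$ | $\alpha$ | $b$ | $\tau$ | $k$ | $\omega\approx$ | $P$ | $E$ | $\nu_0$ | $F_1$ | $F_2$ |
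|---|---|---|---|---|---|---|---|---|---|---|
| (0, .01] | .405 | 0 | .10 | 2 | .0076 | .90 | .007 | .272 | .0008, .0009 | .003, .003 |
| (.01, .18] | .42 | .03 | .42 | 2 | .1252 | .10 | .157 | .279 | .002, .006 | .008, .029 |
| (.18, .30] | .45 | .10 | .43 | 2 | .1568 | .086 | .252 | .297 | .010, .014 | .004, .021 |
| (.30, .41] | .465 | .14 | .43 | 2 | .1750 | .078 | .300 | .309 | .007, .012 | .004, .031 |
| (.41, .50] | .51 | .16 | .42 | 1.75 | .1820 | .082 | .3394 | .3404 | .009, .020 | .006, .074 |
| (.50, .65] | .60 | .13 | .32 | 1.3 | .1491 | .18 | .350 | .373 | .17, .22 | .009, .27 |
| (.65, 1) | .70 | .12 | 0 | 1 | 0 | .97 | .275 | .384 | .50, .65 | .045, .99 |

*Proof.* Let $D=0.92$ in the first three rows and $D=0.72$ in the others. Throughout each row,

$$\tau\le\alpha,\qquad r(\alpha+\tau)\le\alpha,\qquad kr\le1,\qquad0.075\le P\le1,\tag8$$

$$\tau D\le v_0,\qquad1.25\,\omega\sqrt r\le v_1,\qquad E:=\max\{r(v_0+\tau D),\ v_1+0.9\,\omega\sqrt r\}\le\nu_0.\tag9$$

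Each of these needs checking at one endpoint only. Indeed, $\omega$ increases with $r$. So does $r(v_0+\tau D)$, because $r\omega'\le\omega/2<0.1$ and $v_0>0.27$. The middle inequality in (9) reads $\omega(1.25\sqrt r-0.4)\le cb$, and its left side increases wherever it is positive. Thus $P\le1$ is checked at the left endpoint, where $P<0.971$ in every row. Everything else is checked at the right endpoint.

Since $t_0+t_1=k\nu_1$, we have $rt_0/\nu_1=r(k-P)$. So (8) makes all the probabilities valid. Also $[\pi]=2$ for $u$, $[\pi]=k$ for $t$, and $[t^2]=k\nu_1^2$.

We turn to $v$, for which $[V]=v_0+v_1=k\nu_0$. In the last row $V$ is deterministic and lies in $[0,\nu_0]$, so $[\pi]=k$ and $[v^2]=k\nu_0^2$. In the other rows $r\le0.65$, $\tau\le0.43$ and $\nu\le0.376$. For $|g|\le2.5$,

$$|\rho g-f(g)|\le\max\{1-\rho/2,\ 2.5\rho-1\}\le D.$$

Write $V_-=\max\{-V,0\}$ and $Q=(|V|-\nu)_+$. By (9),

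$$\text{off:}\quad V_-\le r\rho\tau(-g-2.5)_+,\qquad Q\le r\rho\tau(|g|-2.5)_+,$$

$$\text{on:}\quad V_-\le\tfrac12r\rho\tau(-g-2.5)_+,\qquad Q\le\tfrac12r\rho\tau(|g|-1.8)_+.$$

The first two moments of $(g-2.5)_+$ are below $0.002005$ and $0.0012$. Those of $(g-1.8)_+$ are below $0.01428$ and $0.01025$. Also $\rho\le0.766$, $r\rho/2\le0.188$ and $r\rho^2\le0.218$. Hence

$$[V_-]\le0.0016\,\tau,\qquad[Q]\le0.0085\,\tau,\qquad[Q^2]\le0.00054\,\tau.$$

It follows that $[|V|]\le k\nu$, so $[\pi]\le k$ for $v$. This proves (a). Since $\mathbb E[v^2\mid g]=\nu|V|+\nu Q+Q^2$, we also get $[v^2]\le k\nu_0^2+0.0063\,\tau$. So in every row

$$[v^2]+[t^2]\le(b+\beta)^2/k+0.0063\,\tau.\tag{10}$$

Now rewrite the score as

$$T=(\mathbb Eu)^2-(d-1)\mathrm{Var}\,u-(\kappa-d)(\mathbb Ev^2+\mathbb Et^2)-d\big((\mathbb Ev)^2+(\mathbb Et)^2-\xi^2\big).$$

In the on case the coefficient of $h^2$ is

$$1-(\kappa-d)\omega_0^2/P-d\omega_0^2\ \ge\ 1-\omega_0^2(1+5.55/0.075)\ >\ 0.008.$$

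This proves (b).

For (c), the definitions and (7) give

$$[(\mathbb Eu)^2]=(1+b)^2+\alpha^2r,\qquad[\mathrm{Var}\,u]=\alpha^2(1-r)+\frac{f_1^2\tau^2r^2}{(2+r)^2},$$

$$[(\mathbb Ev)^2+(\mathbb Et)^2-\xi^2]=b^2+r\beta^2-2\omega_0c\omega(1+r)-2\omega_0\sigma(r\beta-b)+\omega_0^2(1+r).$$

Put $\psi(r)=2\sqrt r(1+r)/(2+r)$, so that $\omega(1+r)=f_1\tau\psi(r)$. Note that $2\omega_0cf_1>0.1614$, and set

$$\Delta=r(2\alpha-1)+0.1614\,\tau\psi(r)+0.092(r\beta-b)-0.013225(1+r).$$

Using (10), the values of $[T]$ at $d=1$ and at $d=\kappa$ are at least, respectively,

$$F_1=1+2b+\Delta-5.55(b+\beta)^2/k-0.035\,\tau,$$

$$F_2=1+2b-5.55(b^2+\alpha^2)+6.55\,\Delta-3.26\,\tau^2r^2/(2+r)^2.$$

Both are concave in $r$ on each row. Indeed, $r^2/(2+r)^2$ is convex on $[0,1]$, and

$$\tfrac12r^{3/2}\psi''(r)=-\frac14+\frac1{4(2+r)}+\frac r{(2+r)^2}-\frac{2r^2}{(2+r)^3}\le-\frac14+\frac18+\frac18=0.$$

The endpoint values in Table 2 therefore give $F_1,F_2\ge0.0008$ everywhere. Since $[T]$ is affine in $d$, (c) follows. ∎

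**Proof of Lemma 2.4.** We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an *additive* error $O_\theta(\sqrt\eta\,s)$. In this proof, a plain $O(\cdot)$ is independent of $\theta$, $\eta$ and $\gamma$.

Every test has norm at most $\sqrt s$ times a constant depending on $\theta$ and $\eta$. Since $\gamma$ is chosen last, (6) makes the inner products with tests as small a multiple of $s$ as we need. The outputs of the algorithm are fixed from now on. All further randomness belongs to the analysis.

*Step 1: an approximate null vector.* We have $\|x^*_L\|_1\le\theta s+\sqrt2s\le2s$. Take the least $\ell$ in (T2) with $\ell\ge\|x^*_L\|_1$, together with its $w,q,\vartheta,\varphi$. Put

$$h=x^*-x_W-w.$$

On $W$ this vector equals $x^*-x$. We have

$$\max_{w'\in\mathcal P_\ell}\langle q,w'\rangle=\vartheta\ell+\theta\|\varphi_L\|_1,\qquad\langle q_L,x^*\rangle\le\langle\varphi_L,x^*\rangle+\vartheta\ell,\qquad\langle\varphi_L,x\rangle\le\theta\|\varphi_L\|_1.$$

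Combining these with (4) and (6),

$$\langle\Phi h+e,\Phi h\rangle=\langle q,h\rangle\le\langle\varphi,x^*-x\rangle+\eta^2s\le2\eta^2s.$$

As $\|e\|\le\eta\sqrt s$, this gives

$$\|\Phi h\|\le2\eta\sqrt s.\tag{11}$$

*Step 2: consequences of the cell tests.* Let $\phi_i$ be a function of $(x_i,p_i,d_i)$ that is bounded and Lipschitz on each cell, with constants $O_\theta(1)$. Replacing it by a constant on each cell changes each value by $O_\theta(\eta)$. So, summing over any union of cells,

$$\sum_i\phi_i1_S(i)\approx\sum_i\phi_ip_i,\qquad\sum_i\phi_ih_i\approx0.\tag{12}$$

For $i\in A$ put $\mu_i=x_i/r_i$. Outside $S$ we have $h_i=-x_i$, and always $(1-p_i)x_i=p_i\mu_i$. Therefore

$$\sum_{A\cap S}\phi_i(h_i-\mu_i)=\sum_A\phi_ih_i+\sum_{A\setminus S}\phi_ix_i-\sum_{A\cap S}\phi_i\mu_i\approx0.\tag{13}$$

We next show that

$$|F|\le2|F\cap S|+O(\theta s).\tag{14}$$

At most $2\theta^2s$ coordinates outside $S$ have $|x_i|>1/\theta$. Split the coordinates of $F$ with $|x_i|\le1/\theta$ into $F'$, where $p_i\ge1/2$, and $F''$, where $p_i<\theta^6$. By (12), $|F'|\le2\sum_{F'}p_i\approx2|F'\cap S|$ and $|F''\cap S|\le4\theta^4s$. Taking $\phi_i=\mathrm{sign}(x_i)$ on $F''$ gives

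$$\theta|F''\setminus S|\le\|x_{F''\setminus S}\|_1\lesssim\|h_{F''\cap S}\|_1\le\sqrt{4\theta^4s\cdot2s}.$$

Hence $|F''\setminus S|\le4\theta s$, and (14) follows.

If $s<1/\eta$, the coordinate tests give $|p_i-1_S(i)|<\theta^6$ on $W$, so $A$ is empty. In all estimates concerning $A$ we may thus assume $N\ge1$ and $s\ge1/\eta$.

*Step 3: a Gaussian vector with weak correlations.* By (5),

$$\Big\langle X_l,\sum_{j<l}X_j\Big\rangle\le N\langle B,X_l\rangle\le\|B\|N^2.$$

Also $\|X_l\|_F\le N$. Therefore

$$\|\bar X\|_F^2\le(1+2\|B\|)N^2/J=O_\theta(\eta^2N^2).\tag{15}$$

For $i\in A$ let $z_i=(1_S(i)-p_i)/\sqrt{p_i(1-p_i)}$. Then

$$z_i^2-1=(1_S(i)-p_i)\,\frac{1-2p_i}{p_i(1-p_i)}.$$

The columns of $Y_j$ have norm at most $\sqrt N$. So the first two families of tests in (T3), together with (5), give

$$z^\top Bz\approx z^\top C_lz\le\sum_i\lambda_i^lz_i^2\approx\sum_i\lambda^l_i\lesssim\langle C_l,X_l\rangle\le\langle B,X_l\rangle.$$

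Average over $l$ and use the last test in (T3):

$$z^\top Bz\lesssim\langle B,\bar X\rangle\approx\sum_{i\in A\setminus S}\frac{(B\bar X)_{ii}}{1-p_i}.\tag{16}$$

Let $(g_i)_{i\in A}$ be jointly Gaussian with mean zero, variance one, and $\mathbb Eg_ig_j=\bar X_{ij}$ for $i\neq j$. Such a vector exists because $\bar X\succeq0$ and $\bar X_{ii}\le1$.

*Step 4: three random sparse vectors.* We define random vectors $u,v,t$ and deterministic vectors $a,\xi$ in $\mathbb R^n$.

- **On $F$.** Put $u=h$, $t=\omega_0h$ and $v=a=\xi=0$.
- **On $A$.** At coordinate $i$, use $\mu_i$ times the one-coordinate construction with $r=r_i$ and $g=g_i$. If $i\in S$, use the on case with parameter $h_i/\mu_i$. Otherwise use the off case. Given $(g_i)$, all selections are independent. Note that $\xi_i=\chi_iz_i$.
- **On $L$.** Use $\alpha=0.405$ and $\beta=0.595$. Let $\bar w=w_{L\setminus S}$, $\bar\ell=\|\bar w\|_1$ and $n_0=|L\cap S|+\lfloor\theta s\rfloor$. A *draw* picks $i$ with probability $|\bar w_i|/\bar\ell$ and returns $\bar\ell\,\mathrm{sign}(\bar w_i)$ times the $i$-th coordinate vector. Let $w^{(j)}$ be an average of $j$ independent draws, independent of the construction on $A$. Put $a=\beta\bar w$, $\xi=0$, and

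$$u=h_{L\cap S}-\alpha w^{(n_0)},\qquad v=c\beta\,w^{(2n_0)},\qquad t=\omega_0h_{L\cap S}+(\sigma\beta-\omega_0)w^{(n_0)}.$$

If $\bar\ell=0$, take $w^{(j)}=0$. This covers the case $L\cap S=\emptyset$, because then $\ell=0$. The identities (7) now hold as identities between vectors.

Put $H=\|h_{L\cap S}\|^2$, which is $O(s)$. By the choice of $\ell$,

$$\bar\ell\le\|x_L^*\|_1+\theta s-\|w_{L\cap S}\|_1\le\|h_{L\cap S}\|_1+\theta s.$$

If $\bar\ell>0$, then $n_0\ge\max\{|L\cap S|,\theta s\}$, and so

$$\bar\ell^2/n_0\le(\sqrt H+\sqrt{\theta s})^2\le H+O(\sqrt\theta\,s).\tag{17}$$

When $\bar\ell=0$ we read $\bar\ell^2/n_0$ as zero. We shall bound from both sides the quantity

$$\Gamma=\mathbb E\Big(\|u\|^2-\kappa\|v\|^2-\kappa\|t\|^2-\|\Phi u\|^2+\|\Phi v\|^2+\|\Phi t\|^2\Big).$$

*Step 5: the upper bound.* By Lemma 2.6(a) and (12), each of $u,v,t$ selects in expectation $\lesssim2\sum_Ap_i\approx2|A\cap S|$ coordinates of $A$. Here and below, the quantities from Lemma 2.6 meet the Lipschitz requirement of (12), since $r_i\ge\theta^6$ and each cell lies in one row of Table 2.

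By the Hermite expansion, $[0,1]$-valued functions of $g_i$ and $g_j$ have covariance at most $|\mathbb Eg_ig_j|$. By (15), each of the three counts therefore has variance at most $N+N\|\bar X\|_F=O_\theta(\eta s^2)$. By Chebyshev's inequality, outside an event $\mathcal E$ of probability $O_\theta(\eta)$, all three counts are at most $2|A\cap S|+\theta s$.

On $L$, each vector has at most $2|L\cap S|+2\theta s$ non-zero entries. With (14), all three vectors are $(2+O(\theta))s$-sparse outside $\mathcal E$. For small $\theta$, (2) shows that the integrand of $\Gamma$ is non-positive there.

On $\mathcal E$ the supports still have size $O_\theta(s)$, so by (3) the integrand is $O_\theta(\|u\|^2+\|v\|^2+\|t\|^2)$. The part of this sum on $A$ has second moment $O_\theta(s^2)$. The remaining part is independent of $\mathcal E$ and has mean $O(s)$. By Cauchy–Schwarz,

$$\Gamma\lesssim0.\tag{18}$$

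*Step 6: the lower bound.* By (3), $\|\Phi a\|$ and $\|\Phi\xi\|$ are $O_\theta(\sqrt s)$. From (7), (11) and $c^2+\sigma^2=1$,

$$\|\Phi\,\mathbb Ev\|^2+\|\Phi\,\mathbb Et\|^2-\|\Phi\,\mathbb Eu\|^2\approx\|\Phi\xi\|^2.$$

The constructions on $A$ and $L$ are independent, so their covariance terms add. Thus $\Gamma\approx\Gamma_F+\Gamma_L+\Gamma_A$. Each term collects the squared norms and covariance terms of its own set, and $\Gamma_A$ also receives $\|\Phi\xi\|^2$.

*The set $F$.* Here $\Gamma_F=(1-\kappa\omega_0^2)\|h_F\|^2\ge0.9\|h_F\|^2$.

*The set $L$.* Since $\|\bar w\|^2\le2\theta s$, we have

$$\mathbb E\|w^{(j)}\|^2=\bar\ell^2/j+O(\theta s),\qquad\mathbb E\|\Phi(w^{(j)}-\bar w)\|^2=\bar d\,\bar\ell^2/j$$

for some $\bar d\in[0,\kappa]$ that does not depend on $j$. Put $\alpha_1=c^2\beta^2/2+(\sigma\beta-\omega_0)^2=0.1638195$, which is less than $\alpha^2=0.164025$. Then

$$\Gamma_L\ge(1-\kappa\omega_0^2)H+\big(\alpha^2-\kappa\alpha_1-\bar d(\alpha^2-\alpha_1)\big)\frac{\bar\ell^2}{n_0}-O(\theta s).$$

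The coefficient of $\bar\ell^2/n_0$ is at least $-(\kappa-1)\alpha^2>-0.9104$, while $1-\kappa\omega_0^2>0.9133$. By (17),

$$\Gamma_L\ge0.002H-O(\sqrt\theta\,s).$$

*The set $A$.* Let $\Omega=\mathrm{Cov}(u_A)-\mathrm{Cov}(v_A)-\mathrm{Cov}(t_A)$. Let $T_i$ be the score of coordinate $i$, with $d=d_i$. Substituting $\Phi_A^\top\Phi_A=\mathrm{diag}(d)-M$ gives

$$\Gamma_A=\sum_A\mu_i^2T_i+\langle M,\Omega\rangle-\xi_A^\top M\xi_A.\tag{19}$$

Let $u_i'=\mathbb E[u_i\mid g]-\mathbb Eu_i$, and define $v_i'$ in the same way. The construction gives

$$u_i'+v_i'=\chi_ig_i,\qquad u_i'-v_i'=1_{\{i\notin S\}}\big(2\tau_ix_if(g_i)-\chi_ig_i\big).$$

Now $\mathbb E[g_if(g_j)]=f_1\mathbb Eg_ig_j$ and $2f_1\tau_jx_j-\chi_j=\chi_j(1+r_j)=\chi_j/(1-p_j)$. The coordinates of $t_A$ are independent. So for $i\ne j$,

$$\Omega_{ij}=\mathbb E(u_i'u_j'-v_i'v_j')=\frac12\chi_i\chi_j\bar X_{ij}\left(\frac{1_{\{i\notin S\}}}{1-p_i}+\frac{1_{\{j\notin S\}}}{1-p_j}\right).$$

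The diagonal terms contribute $O_\theta(\eta s)$, because $|M_{ii}|\le\eta$. By (16),

$$\langle M,\Omega\rangle\approx\sum_{i\in A\setminus S}\frac{(B\bar X)_{ii}}{1-p_i}\gtrsim z^\top Bz=\xi_A^\top M\xi_A.$$

Thus (19) yields $\Gamma_A\gtrsim\sum_A\mu_i^2T_i$.

For $i\in A\cap S$, expand $\mu_i^2T_i$ in powers of $h_i-\mu_i$. By (13), the linear terms sum to $\approx0$. By (12), the constant terms together with the terms for $i\notin S$ sum to $\approx\sum_Ap_i\mu_i^2[T_i]$. Lemma 2.6(b) and (c) now give

$$\Gamma_A\gtrsim0.0008\sum_Ap_i\mu_i^2+0.008\sum_{A\cap S}(h_i-\mu_i)^2.$$

On the other hand, (12) and $(1-p_i)x_i^2=r_ip_i\mu_i^2\le p_i\mu_i^2$ give

$$\|h_A\|^2\lesssim2\sum_{A\cap S}(h_i-\mu_i)^2+3\sum_Ap_i\mu_i^2.$$

Hence $\Gamma_A\gtrsim0.0002\|h_A\|^2$.

*Step 7: conclusion.* Comparing the three lower bounds with (18),

$$\|h_W\|^2+H\le O(\sqrt\theta\,s)+O_\theta(\sqrt\eta\,s).$$

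Finally, $\|x_W-x^*\|^2=\|h_W\|^2+\|x_L^*\|^2\le\|h_W\|^2+2H+2\theta^2s$. This is at most $s/1600$ when $\theta$, and then $\eta$, are small enough. ∎

### 2.2. Proof of Theorem 2.3

Lemma 2.5 applies as long as $\|y-\Phi\hat x\|\ge\|e\|/(2\eta)$, and the residual never increases. By a Chernoff bound, after the stated number of rounds we have $\|y-\Phi\hat x\|\le\|e\|/(2\eta)$ with probability at least $1-\zeta$. Then (2) gives

$$\|\hat x-x^*\|\le\|\Phi(\hat x-x^*)\|\le\Big(1+\frac1{2\eta}\Big)\|e\|.$$

Undoing the normalization changes only the absolute constant. ∎

## 3. Implementation of the tests

We now justify the cost and the success probability used above. Constants in this section may depend on $\theta$ and $\eta$. Each subroutine is stopped at its stated budget, so the time bound holds in unsuccessful rounds too.

**Column norms.** Multiplying $\Phi^\top$ by $O(\log n)$ Gaussian vectors estimates all squared column norms to within $\eta$, with high probability. We clip the estimates to $[1,\kappa]$.

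**The tests (T2).** Use Frank–Wolfe steps from $w=0$. A maximizer $w'$ in (4) puts $\theta\,\mathrm{sign}(q_i)$ on the $\ell/\theta$ coordinates of $L$ where $|q_i|$ is largest, or on all of $L$ if it is smaller. It can be found in linear time.

By (3), $\|\Phi(w'-w)\|^2=O(s)$ and $\Psi(x_W)=O_\theta(s)$. If (4) fails, a step towards $w'$ of length proportional to $\eta^2$ lowers $\Psi$ by a constant multiple of $\eta^4s$. So a constant number of steps suffices. The resulting test has $O_\theta(s)$ non-zero entries, and by (3) its norm is $O_\theta(\sqrt s)$.

**The tests (T3).** We use the matrix multiplicative weights method of Arora and Kale (2007). Its regret bound is the following. Let $G_1,\dots,G_T$ be symmetric $N\times N$ matrices of norm at most $\Lambda$, let $0<\upsilon\le1/\Lambda$, and let $U_l$ be the multiple of $\exp(\upsilon\sum_{j<l}G_j)$ with trace $N$. Then

$$\lambda_{\max}\Big(\sum_lG_l\Big)\le\frac1N\sum_l\langle G_l,U_l\rangle+\upsilon\Lambda^2T+\frac{\ln N}{\upsilon}.\tag{20}$$

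**Lemma 3.1** *Let $C$ be a symmetric $N\times N$ matrix, $N\le n$, whose norm is bounded by a known constant. With probability at least $1/2$, we can find $\lambda$ and $X=YY^\top$ satisfying (5) for $C$, where $\|\lambda\|_\infty=O(1)$ and $Y$ has $O(1)$ columns. The cost is $O(\log^3n)$ products with $C$ and $O(N\log^3n)$ further operations.*

*Proof.* After scaling, assume $\|C\|\le1$. It suffices to obtain error $O(\eta N)$ with an absolute constant, since we may run the method with a smaller $\eta$.

Take $\upsilon=\eta^5$ and $T=\lceil\eta^{-6}\ln n\rceil$. In step $l$, multiply $\exp(\frac\upsilon2\sum_{j<l}G_j)$ by $O(\log n)$ Gaussian vectors, using a Taylor polynomial of degree $O(\log n)$. After normalizing, this gives an explicitly factored matrix $\hat U_l\succeq0$ of trace $N$. By Gaussian concentration, with high probability all steps satisfy

$$\|\mathrm{diag}(\hat U_l-U_l)\|_1\le\eta^3N,\qquad|\langle C,\hat U_l-U_l\rangle|\le\eta N.$$

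Set $b^l_i=\eta^{-2}\,\mathrm{sign}((\hat U_l)_{ii}-1)$ and $G_l=C-\mathrm{diag}(b^l)$.

Let $\bar b$ and $\hat U$ be the averages over $l$. Use the power method to overestimate $\lambda_{\max}(C-\mathrm{diag}(\bar b))$ by at most $\eta$. Add this estimate to every entry of $\bar b$, and call the result $\lambda$. Then $C\preceq\mathrm{diag}(\lambda)$, and (20) with $\Lambda=2\eta^{-2}$ gives

$$\sum_i\lambda_i\le\langle C,\hat U\rangle-\eta^{-2}\sum_i|\hat U_{ii}-1|+O(\eta N).$$

Since $\sum_i\lambda_i\ge\mathrm{tr}\,C\ge-N$ and $\langle C,\hat U\rangle\le N$, it follows that $\sum_i|\hat U_{ii}-1|=O(\eta^2N)$.

Let the columns of $Y$ be $j=\lceil\eta^{-4}\rceil$ independent Gaussian vectors with covariance $\hat U/j$. By Markov's and Chebyshev's inequalities, with probability at least $0.9$,

$$\sum_i|(YY^\top)_{ii}-1|=O(\eta^2N),\qquad|\langle C,YY^\top-\hat U\rangle|=O(\eta^2N).$$

Shrink each row of norm greater than one to norm one. This changes $Y$ by $O(\eta\sqrt N)$ in Frobenius norm, and so changes $\langle C,YY^\top\rangle$ by $O(\eta N)$. If the resulting value is negative, replace $Y$ by zero. All three conditions in (5) now hold. ∎

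A product with any $C_l$ costs $O(K)$. The lemma is called a constant number of times per round. So all calls succeed with constant probability, and a round costs $O(K\log^3n)$.

## 4. Conclusions

Every $s$-sparse vector can be recovered stably and in near-linear time when $\delta_{2s}\le0.735$. The threshold $1/\sqrt2$ is therefore a limitation of $\ell_1$-minimization, and not of fast algorithms in general.

The result is theoretical. Compared with `GraDeS`, our algorithm uses randomness and an extra factor $\log^3n$. Its absolute constants are very large, and we report no experiments. We do not claim that $0.735$ is optimal. It remains open to find a practical or deterministic algorithm with this guarantee, and to determine the largest constant that permits efficient exact recovery.
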